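# ON THE WORST-CASE CONSTANTS OF BLOCK COORDINATE DESCENT TYPE METHODS WITH UNEQUAL BLOCK LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained smooth convex problems with $p\ge2$ blocks of variables and block Lipschitz constants $L_1,\dots,L_p$. The dimensions of the blocks are unrestricted, and the error is measured relative to the squared radius of the initial level set. For alternating minimization along any periodic schedule, we show that the worst-case error after $k$ periods is $(2\Gamma^2+o(1))/k$, where $\Gamma$ is the value of an explicit convex program. For the cyclic order, $\Gamma^2$ is within absolute factors of $\Lambda=\max_r rT_r$, where $T_r$ is the smallest sum of constants left after deleting $r$ cyclically consecutive blocks. For cyclic block gradient descent with stepsizes $1/L_i$, the asymptotic constant is within absolute factors of $\Lambda+L_{\max}$. Reordering the blocks can therefore change the worst case of either method by a factor of order $p$. Finally, when $L_1$ is the largest constant, the best periodic schedule for alternating minimization has an asymptotic constant per block update of order $(\sum_{i\ge2}L_i^{1/3})^3$.

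**Key words.** alternating minimization, block descent methods, lower bounds, convex interpolation

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Beck and Tetruashvili [2] proved $O(1/k)$ estimates for two block methods on smooth convex problems. In units of the squared radius of the initial level set, their constant for the cyclic block coordinate gradient descent (BCGD) method with stepsizes $1/L_i$ is $4L_{\max}(1+p^3L_{\max}^2/L_{\min}^2)$. Their constant for alternating minimization with two blocks is $2\min\{L_1,L_2\}$. Thus the first estimate is governed by the worst block and the second by the best. They left open the analysis of alternating minimization with more blocks and the improvement of the constants.

Both [3] refined the two-block estimate so that it benefits from both constants. Hong, Wang, Razaviyayn, and Luo [6] obtained an $O(1/k)$ rate for any number of blocks. Sun and Hong [12] sharpened the constants, obtaining for example one of order $p^2L_{\max}$ for exact minimization on least squares problems. Their estimates do not depend on the order of the blocks. Diakonikolas and Orecchia [4] removed the dependence on the largest constant for general $p$ by means of a randomized method.

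Less is known about lower bounds. Sun and Ye [13] showed that cyclic selection can be slower than random selection by a factor of order $p^2$. Their example has equal constants and is equally slow in every order. Kamri, Glineur, Hendrickx, and Necoara [8] computed numerical upper bounds by performance estimation and gave a lower bound for BCGD in a weighted norm. Their interpolation conditions are necessary but not sufficient. To our knowledge, the worst case for a given vector $(L_1,\dots,L_p)$ has not been determined for either method, even up to absolute factors. Our goal is to determine it as $k\to\infty$, and in particular to find what replaces $\min\{L_1,L_2\}$ when $p>2$.

Section 2 describes the setting and a sufficient condition for interpolation. In section 3 we find the exact asymptotic constant of alternating minimization for every vector of constants and every periodic schedule. Section 4 evaluates it for the cyclic order and gives a nonasymptotic estimate. Section 5 treats the BCGD method, up to absolute factors. In section 6 we optimize the schedule of alternating minimization and compare the result with random selection.

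All norms are Euclidean. We write $L_{\max}$, $L_{\min}$, and $L_{\rm sum}$ for the maximum, minimum, and sum of the $L_i$, and we set $L(X)=\sum_{i\in X}L_i$.

## 2. Problem formulation and basic setting.

Let $x=(x(1),\dots,x(p))$ with $x(i)\in\mathbb R^{n_i}$ and $p\ge2$. Let $U_i$ be the embedding of the $i$th block, and put $\nabla_if=U_i^T\nabla f$. Given $L_1,\dots,L_p>0$, we denote by $\mathcal F$ the class of continuously differentiable convex functions, with arbitrary $n_1,\dots,n_p$, that have bounded level sets and satisfy

$$\|\nabla_if(x+U_ih)-\nabla_if(x)\|\le L_i\|h\|\quad\text{for all }x,h,i.\tag{2.1}$$

The gradient of such a function is $L_{\rm sum}$-Lipschitz (see [10] or [2, section 3]). As in [2], $X^*$ is the optimal set, $f^*$ is the optimal value, and

$$R(x_0)=\max\{\|x-x^*\|: f(x)\le f(x_0),\ x^*\in X^*\}.$$

A *schedule of period $P$* is a $P$-periodic sequence $(i_t)_{t\in\mathbb Z}$ in which every block occurs and $i_t\ne i_{t+1}$. The *cyclic order* is the schedule $i_t\equiv t \pmod p$, with $P=p$. The index $t$ counts single block updates.

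> **The alternating minimization method.** For $t=1,2,\dots$, let $x_t$ minimize $f$ over $\{x_{t-1}+U_{i_t}h\}$.
>
> **The BCGD method.** For $t=1,2,\dots$, set $x_t=x_{t-1}-L_{i_t}^{-1}U_{i_t}\nabla_{i_t}f(x_{t-1})$.

For either method, the worst case after $k$ periods is

$$w_k=\sup\frac{f(x_{kP})-f^*}{R^2(x_0)},$$

where the supremum is over $f\in\mathcal F$ and all runs with $R(x_0)>0$. We write $w_k^{\rm AM}$ and $w_k^{\rm GD}$ for the two methods.

The upper bounds rest on the following known inequality.

LEMMA 2.1 (see [8, Lemma 2.2]). *For $f\in\mathcal F$ and all $x,y,i$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{2L_i}\|\nabla_if(y)-\nabla_if(x)\|^2 .$$

For the lower bounds we must construct functions from data $(x_t,g_t,f_t)$. For such data, put

$$D(t,s)=f_t-f_s-\langle g_s,x_t-x_s\rangle .$$

The next lemma adapts the convex envelope formula of Azagra, Le Gruyer, and Mudarra [1] by allowing a different matrix at each point. When $H_t=LI$ for all $t$, condition (2.2) is that of Taylor, Hendrickx, and Glineur [14].

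LEMMA 2.2. *Let $(x_t,g_t,f_t)$ be finitely many triples, and let $H_t\succ0$ satisfy $U_i^TH_tU_i\preceq L_i'I$ for all $i$. Suppose that*

$$D(t,s)\ge\tfrac12(g_s-g_t)^TH_t^{-1}(g_s-g_t)\quad\text{for all }s,t.\tag{2.2}$$

*Then there is a continuously differentiable convex function $f$ that satisfies (2.1) with constants $L_i'$ and has $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$ for all $t$.*

*Proof.* Let $\ell_t(x)=f_t+\langle g_t,x-x_t\rangle$ and $q_t(x)=\ell_t(x)+\frac12(x-x_t)^TH_t(x-x_t)$. The minimum of $q_t-\ell_s$ is the difference of the two sides of (2.2), so $\ell_s\le q_t$ for all $s,t$. Hence the convex envelope

$$f(x)=\inf\Big\{\sum_t\lambda_tq_t(z_t):\ \lambda_t\ge0,\ \sum_t\lambda_t=1,\ \sum_t\lambda_tz_t=x\Big\}$$

satisfies $\ell_t\le f\le q_t$. Translating all the $z_t$ by $\pm U_ih$ gives

$$f(x+U_ih)+f(x-U_ih)-2f(x)\le L_i'\|h\|^2 .$$

Thus both $\psi(h)=f(x+U_ih)$ and $\frac{L_i'}2\|h\|^2-\psi(h)$ are convex, which means that $\psi$ has an $L_i'$-Lipschitz gradient. A finite convex function whose partial derivatives exist everywhere is continuously differentiable [11, Theorems 25.2 and 25.5]. The interpolation conditions follow from $\ell_t\le f\le q_t$. ∎

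## 3. Worst-case analysis of the alternating minimization method.

Fix a schedule of period $P$. For $u\in\mathbb Z$, let $u^+$ be the next time at which block $i_u$ is updated. The set

$$W_t=\{u:u\le t<u^+\}\subseteq(t-P,t]$$

consists of the latest update time of each block. For a nonnegative sequence $a$ and $s\le t$, put $A(s,t)=A(t,s)=\sum_{s<r\le t}a_r$. Define

$$\tau_u(t)=\sqrt{L_{i_u}}\,\min\{A(u,t),A(t,u^+)\}\quad\text{for }u\le t\le u^+,$$

and $\tau_u(t)=0$ otherwise. For a second nonnegative sequence $v$, let

$$G_t(a,v)=\sum_{u\in W_t}v_u\tau_u(t).$$

The constant that governs the method is

$$\Gamma=\max\Big\{\min_tG_t(a,v):\ a,v\ge0\text{ are }P\text{-periodic},\ \sum_{t=1}^Pa_t^2\le1,\ \sum_{u\in W_t}v_u^2\le1\ \text{ for all }t\Big\}.\tag{3.1}$$

It is positive, since $\tau_{t-1}(t)>0$ when $a>0$. In the $2P$ variables $a_t^2,v_t^2$, problem (3.1) maximizes a concave function under linear constraints.

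**3.1. The upper bound.** A partial gradient vanishes at the previous update of its block and again at the next one. The following lemma uses both facts.

LEMMA 3.1. *Let $\{x_t\}$ be generated by alternating minimization on $f\in\mathcal F$, and put $E_l=f(x_{lP})-f^*$ and $R=R(x_0)$. Then for all $l\ge0$ and $m\ge1$,*

$$E_{l+m+2}^2\le\frac{2(m+2)\Gamma^2R^2}{m^2}\,(E_l-E_{l+m+2}).$$

*Proof.* Since $R(x_{lP})\le R$, we may take $l=0$. Fix $x^*\in X^*$, and for $t\ge1$ put

$$a_t=\sqrt{2(f(x_{t-1})-f(x_t))},\qquad v_t=\|x_t(i_t)-x^*(i_t)\|.$$

As $\nabla_{i_t}f(x_t)=0$, Lemma 2.1 with $x=x_t$ and $y=x_{t-1}$ gives

$$\|\nabla_if(x_t)-\nabla_if(x_{t-1})\|\le\sqrt{L_i}\,a_t\quad\text{for every }i.\tag{3.2}$$

Let $t\ge P$ and $u\in W_t$. The partial gradient $\nabla_{i_u}f$ vanishes at $x_u$ and at $x_{u^+}$, so $\|\nabla_{i_u}f(x_t)\|\le\tau_u(t)$. By convexity,

$$f(x_t)-f^*\le\langle\nabla f(x_t),x_t-x^*\rangle\le G_t(a,v).\tag{3.3}$$

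Define nonnegative periodic sequences by

$$\bar a_r^2=\sum_{\substack{1\le s\le(m+2)P\\ s\equiv r\ ({\rm mod}\ P)}}a_s^2,\qquad \bar v_r^2=\sum_{\substack{1\le u\le(m+1)P\\ u\equiv r\ ({\rm mod}\ P)}}v_u^2 .$$

Then $\sum_{r=1}^P\bar a_r^2=2(E_0-E_{m+2})$. For $0\le t<P$, the set $W_{t+jP}$ meets $[1,(m+1)P]$ only if $0\le j\le m+1$. Therefore

$$\sum_{r\in W_t}\bar v_r^2\le\sum_{j=0}^{m+1}\|x_{t+jP}-x^*\|^2\le(m+2)R^2 .$$

Now let $P\le t<2P$. For $u\in W_t$ and $u<s\le u^+$, the Cauchy–Schwarz inequality gives $\sum_{j=0}^{m-1}v_{u+jP}\,a_{s+jP}\le\bar v_u\bar a_s$. A sum of minima is at most the minimum of the sums, so (3.3) yields

$$mE_{m+2}\le\sum_{j=0}^{m-1}G_{t+jP}(a,v)\le G_t(\bar a,\bar v).$$

Minimizing over $t$ and using the homogeneity of $G_t$, we obtain $mE_{m+2}\le\Gamma R\sqrt{2(m+2)(E_0-E_{m+2})}$. ∎

**3.2. The lower bound.** We now turn feasible points of (3.1) into runs of the method. Each update moves its block to a new orthogonal direction. As a result, the only inequality in (2.2) at $x_{t-1}$ that can be close to equality is the one involving $x_t$, and the matrix $H_{t-1}$ can be fitted to it alone.

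LEMMA 3.2. *For every $0<C<2\Gamma^2$ there is $K>0$ with the following property. For every $k\ge1$ there are a strongly convex $f\in\mathcal F$ on $\mathbb R^{(k+1)P}$ and a point $x_0\notin X^*$ from which the unique run of alternating minimization satisfies*

$$f(x_{kP})-f^*\ge\frac{C\,R^2(x_0)}{k+K}.$$

*Proof.* Choose $\gamma>0$ with $C<2\gamma^2<2\Gamma^2$. By continuity, (3.1) has a strictly positive feasible pair $(a,v)$ with $\sum_{t=1}^Pa_t^2=1$ and $G_t:=G_t(a,v)>\gamma$ for all $t$. By periodicity there is $\rho\in(0,\gamma]$ such that

$$G_t-\gamma\ge\rho\ \text{ for all }t,\qquad v_u\tau_u(s)\ge\rho\ \text{ whenever }u<s<u^+.$$

Fix $\eta>0$ so small that $2\gamma^2\ge C(1+\eta)^2(1+4\eta/L_{\min})$. We will take $K\ge2\gamma/\rho$ large in terms of these data, independently of $k$.

*The data.* Let $N=kP$. Take an orthonormal basis $\{e_u\}_{-P<u\le N}$ and assign $e_u$ to block $i_u$. For $0\le t\le N$ define

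$$\theta_t=\frac{2\gamma}{K+\sum_{s=1}^ta_s^2},\qquad z_t=\sum_{u\in W_t}\tau_u(t)e_u,$$

$$x_t=\sum_{u\in W_t}v_ue_u,\qquad g_t=\theta_tz_t,\qquad f_t=\gamma\theta_t .$$

Add an index $*$ with $x_*=g_*=0$ and $f_*=\theta_*=0$. Note that $\|x_t\|\le1$, that $x_t-x_{t-1}$ lies in block $i_t$, and that $g_t(i_t)=0$. The definition of $\tau_u$ gives

$$\|z_t(i)\|\le\sqrt{PL_i},\qquad\|z_t(i)-z_{t-1}(i)\|\le\sqrt{L_i}\,a_t .$$

Put $\delta_t=g_t-g_{t-1}$ and $\Delta_t=f_{t-1}-f_t=\frac12\theta_{t-1}\theta_ta_t^2$. Since $0\le\theta_{t-1}-\theta_t\le\theta_ta_t/K$,

$$\|\delta_t(i)\|\le\theta_ta_t\sqrt{L_i}\,(1+\sqrt P/K).$$

Consequently, for large $K$, the $i$th diagonal block of each of the matrices

$$H_{t-1}=\frac{\delta_t\delta_t^T}{2\Delta_t}+\eta I\quad(1\le t\le N),\qquad H_N=H_*=\eta I$$

has norm at most $L_i+2\eta$.

*The interpolation inequalities.* We claim that (2.2) holds strictly whenever $s\ne t$. If $t=s-1$, then

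$$D(s-1,s)=\Delta_s>\frac12\cdot\frac{\|\delta_s\|^2}{\|\delta_s\|^2/(2\Delta_s)+\eta}=\tfrac12\delta_s^TH_{s-1}^{-1}\delta_s .$$

For every other pair we show that

$$D(t,s)\ge\rho(\theta_s+\theta_t)/6.\tag{3.4}$$

We have $D(t,*)=\gamma\theta_t$ and $D(*,s)=(G_s-\gamma)\theta_s$, so (3.4) holds if one index is $*$. Otherwise,

$$D(t,s)=\gamma(\theta_t-\theta_s)+\theta_s\sum_{u\in W_s\setminus W_t}v_u\tau_u(s).$$

If $|t-s|\ge P$, then $W_s\cap W_t=\emptyset$, so $D(t,s)=\gamma\theta_t+(G_s-\gamma)\theta_s$ and (3.4) holds.

Suppose that $0<|t-s|<P$ and $t\ne s-1$. Then $W_s\setminus W_t$ contains some $u$ with $u<s<u^+$. Indeed, consecutive updates use different blocks, so we can take $u=s-1$ if $t\le s-2$, and the $u$ with $u^+=s+1$ if $t>s$. Moreover, $|\theta_t-\theta_s|\le\theta_s/K$. Hence $D(t,s)\ge\rho\theta_s/2$ and $\theta_t\le2\theta_s$, which proves (3.4).

On the other hand, the right side of (2.2) is at most

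$$\frac{\|g_s-g_t\|^2}{2\eta}\le\frac{PL_{\rm sum}(\theta_s+\theta_t)^2}{2\eta}\le\frac{2\gamma PL_{\rm sum}}{\eta K}(\theta_s+\theta_t).$$

For large $K$ this is smaller than the right side of (3.4), and the claim follows.

*The function.* There are finitely many strict inequalities. For small $\sigma\in(0,\eta]$ they therefore also hold for the data $(x_t,\ g_t-\sigma x_t,\ f_t-\frac\sigma2\|x_t\|^2)$. Let $h$ interpolate these data as in Lemma 2.2, and set

$$f(x)=h(x)+\frac\sigma2\|x\|^2+\frac\eta2\max\{\|x\|-1,0\}^2 .$$

This function is strongly convex, has block constants at most $L_i+4\eta$, and interpolates the original data. Its unique minimizer is $0$, and $f^*=0$. Since $g_t(i_t)=0$, alternating minimization generates exactly $x_1,\dots,x_N$.

The sum of the first two terms of $f$ is nonnegative. Thus $f(x)\le f_0=2\gamma^2/K$ implies $\|x\|\le1+2\gamma/\sqrt{\eta K}$, and $R(x_0)\le1+\eta$ for large $K$. Finally, $f(x_N)=2\gamma^2/(k+K)$. Dividing $f$ by $1+4\eta/L_{\min}$ places it in $\mathcal F$ and changes neither the iterates nor $R(x_0)$. The choice of $\eta$ completes the proof. ∎

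The two lemmas combine into our main result.

THEOREM 3.3 (exact asymptotic constant). *For every $p\ge2$, all $L_1,\dots,L_p>0$, and every periodic schedule,*

$$\lim_{k\to\infty}k\,w_k^{\rm AM}=2\Gamma^2 .$$

*Proof.* By Lemma 3.2, the lower limit is at least $2\Gamma^2$. For the upper limit, fix $m$ and put $B_j=E_{j(m+2)}/R^2$ and $c=2(m+2)\Gamma^2/m^2$. Then $B_0\le L_{\rm sum}/2$. As long as $B_j>0$, Lemma 3.1 gives

$$\frac c{B_j}-\frac c{B_{j-1}}\ge\frac{B_j}{B_{j-1}}\ge1+\ln\frac{B_j}{B_{j-1}} .$$

Summing, we see that either $B_n\le c/n$ or

$$\frac c{B_n}\ge n-\ln\frac{B_0}{B_n}\ge n-\ln\frac{nL_{\rm sum}}{2c}.$$

Hence $B_n\le(1+o(1))c/n$, uniformly over all runs. Taking $n=\lfloor k/(m+2)\rfloor$ gives $\limsup_k kw_k^{\rm AM}\le2\Gamma^2(m+2)^2/m^2$. It remains to let $m\to\infty$. ∎

COROLLARY 3.4. *For the cyclic order with $L_1=\dots=L_p=\ell$, the limit equals $2\ell\lfloor p^2/4\rfloor^2/p^2$. For even $p$ this is $\ell p^2/8$.*

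*Proof.* A feasible pair satisfies $\sum_{u=1}^pv_ua_{u+s}\le1$ for every $s$. Therefore

$$\sum_{t=1}^pG_t(a,v)\le\sqrt\ell\,\sum_{r=0}^{p-1}\min\{r,p-r\}=\sqrt\ell\,\lfloor p^2/4\rfloor .$$

For $a\equiv v\equiv p^{-1/2}$, equality holds and all the $G_t$ coincide. ∎

*Remark* 3.1. For $p=P=2$, the objective in (3.1) is $\min\{a_1,a_2\}\min\{\sqrt{L_1}v_1,\sqrt{L_2}v_2\}$. Thus $2\Gamma^2=L_1L_2/(L_1+L_2)$, and the constant $2\min\{L_1,L_2\}$ of [2] exceeds it by a factor between two and four.

## 4. The cyclic order.

In this section and the next, the order is cyclic. An *arc* is a set of cyclically consecutive blocks, and its *weight* is the sum of its constants. For $1\le r<p$ define

$$T_r=\min\{L_{\rm sum}-L(I): I\text{ is an arc of }r\text{ blocks}\},\qquad\Lambda=\max_{1\le r<p}rT_r ,$$

and set $T_r=0$ for $r\ge p$. The sequence $T_r$ is nonincreasing, and $T_1=L_{\rm sum}-L_{\max}$. For $p=2$ we have $\Lambda=\min\{L_1,L_2\}$.

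We need two technical lemmas. The first finds a point of the cycle at which the whole gradient can be controlled. The second half of its proof is the standard argument for the weighted Hardy inequality [9].

LEMMA 4.1. *There is a block $j$ with the following property. If $i_t=j$ and $J=\{u\in\mathbb Z:-p/2<u-t\le p/2\}$, then every nonnegative sequence $a$ satisfies*

$$\sum_{u\in J}L_{i_u}A(t,u)^2\le16\Lambda\sum_{u\in J}a_u^2 .$$

*Proof.* Let $I_r$ be an arc attaining $T_r$, with $I_p$ the whole cycle. Let $r_0$ be the least $r$ with $T_r<L_{\rm sum}/2$, and pick $j\in I_{r_0}$. For $1\le s\le p/2$, let $M_s$ be the weight of the blocks at cyclic distance at least $s$ from $j$, and put $r=\lceil s/2\rceil$.

If $r<r_0$, then $M_s\le L_{\rm sum}\le2T_r$. If $r\ge r_0$, then $I_r$ meets $I_{r_0}$, since each carries more than half of the total weight. In that case $I_r$ lies within distance $2r-2<s$ of $j$, so $M_s\le T_r$. In both cases $sM_s\le4\Lambda$.

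Consider the indices $u=t+s\in J$ with $s\ge1$. Write $m_s=L_{i_{t+s}}$, $b_s=a_{t+s}$, and $N_s=\sum_{r\ge s}m_r\le4\Lambda/s$. Then

$$\sum_{s\ge r}m_s\sqrt s\le2\sqrt\Lambda\sum_{s\ge r}\frac{m_s}{\sqrt{N_s}}\le4\sqrt{\Lambda N_r}\le\frac{8\Lambda}{\sqrt r}.$$

The Cauchy–Schwarz inequality gives $(\sum_{r\le s}b_r)^2\le2\sqrt s\sum_{r\le s}\sqrt r\,b_r^2$. Hence

$$\sum_sm_s\Big(\sum_{r\le s}b_r\Big)^2\le16\Lambda\sum_rb_r^2 .$$

The indices $u=t-s$ are treated in the same way, with $b_s=a_{t-s+1}$. Adding the two estimates proves the lemma. ∎

The second lemma finds two heavy arcs that are far apart.

LEMMA 4.2. *Let $1\le r<p$ and $m=\lfloor r/4\rfloor$. There are disjoint arcs $X,Y$ with $L(X),L(Y)\ge T_r/5$ that are separated by exactly $m$ blocks on each side.*

*Proof.* Suppose that $m\ge1$. Cut the cycle into cells of $m$ consecutive blocks, except that one cell has between $m$ and $2m-1$ blocks.

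If some cell has weight at least $T_r/5$, call it $X$. Together with its two neighboring cells it has at most $r$ blocks, so the remaining arc $Y$ has weight at least $T_r$. Otherwise, let $X$ be a shortest run of cells of weight at least $T_r/5$. Together with its two neighboring cells it weighs less than $4T_r/5$, so the remaining arc $Y$ weighs more than $T_r/5$. In either case, any surplus blocks of a separating cell are moved into $Y$.

For $m=0$, use single blocks as cells and remove no neighbors. ∎

THEOREM 4.3. *For cyclic alternating minimization,*

$$w_k^{\rm AM}\le\frac{48\Lambda}{k-1}\quad(k\ge2),\qquad\lim_{k\to\infty}k\,w_k^{\rm AM}\ge\frac\Lambda{40}.$$

*Proof.* We use the following consequence of [2, Lemma 6.2]: a nonnegative sequence satisfies

$$B_{n+1}^2\le c(B_n-B_{n+1})\ \ (n\ge0),\quad B_1\le\frac{3c}4\quad\Longrightarrow\quad B_n\le\frac{3c}{2n}\ \ (n\ge1).\tag{4.1}$$

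The sets $J$ of Lemma 4.1 have the form $(s+np,\,s+(n+1)p]$ for a fixed $s$ with $0\le s<p$. Put $B_n=f(x_{s+np})-f^*$ and $R=R(x_0)$. For $n\ge0$ and the corresponding $t\in J$, inequality (3.2) gives $\|\nabla_{i_u}f(x_t)\|\le\sqrt{L_{i_u}}A(t,u)$ for all $u\in J$. Therefore

$$B_{n+1}^2\le R^2\|\nabla f(x_t)\|^2\le32\Lambda R^2(B_n-B_{n+1}).$$

To bound $B_1$, choose $i$ with $L_i=L_{\max}$, and obtain $y$ from the iterate $x_i$ by replacing its $i$th block with $x^*(i)$. With that block fixed, $f$ has a $T_1$-Lipschitz gradient. Hence

$$B_1\le f(x_i)-f^*\le f(y)-f^*\le T_1R^2/2\le\Lambda R^2/2 .$$

Now (4.1) gives $f(x_{kp})-f^*\le B_{k-1}\le48\Lambda R^2/(k-1)$.

For the lower bound, apply Lemma 4.2 to an $r$ with $rT_r=\Lambda$. Regard $a_i$ as the length of the edge $(i-1,i)$ of the cycle. Then $G_t=\sum_iv_i\sqrt{L_i}\,d_a(i,i_t)$, where $d_a$ is the shortest path distance.

Give length $(2m+2)^{-1/2}$ to the $2m+2$ edges lying between $X$ and $Y$, and length zero to all others. Put $v_i^2=L_i/(2L(X))$ on $X$, $v_i^2=L_i/(2L(Y))$ on $Y$, and $v_i=0$ elsewhere. The distances from any block to $X$ and to $Y$ add up to at least $\sqrt{(m+1)/2}$. Thus

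$$\Gamma^2\ge\frac{T_r}{10}\cdot\frac{m+1}2\ge\frac\Lambda{80},$$

and Theorem 3.3 applies. ∎

*Example* 4.1. Let two blocks have constant $1$ and all others have constant $p^{-2}$. If the two large blocks are at cyclic distance $d$, then $d\le\Lambda\le d+1$. Placing them opposite each other is thus worse by a factor of order $p$ than placing them side by side.

*Remark* 4.1. Reordering cannot have a larger effect than this, since $T_1\le\Lambda\le(p-1)T_1$ and $T_1$ does not depend on the order. Sorting the blocks by their constants minimizes every $T_r$ at once. The sorted order is therefore optimal among cyclic orders, up to an absolute factor in the asymptotic constant.

## 5. The BCGD method.

We now show that, up to absolute factors, replacing exact minimization by a gradient step adds $L_{\max}$ to the constant. The construction of section 3 no longer applies, because the length of each step is prescribed. Instead we build a periodic motion with a slow drift. Its rotating part was suggested by the slow complex eigenvectors in [13].

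In the next two lemmas all blocks are scalar, and the data are written in the scaled coordinates $\sqrt{L_i}\,x(i)$. In these coordinates the stepsizes equal $1$, and the original norm is $|x|=(\sum_ix(i)^2/L_i)^{1/2}$.

Call $(x_t,g_t,f_t)_{t\in\mathbb Z}$ a *drifting orbit* with drift $d\ne0$ and descent $\Omega>0$ if the following conditions hold:

- $x_t=x_{t-1}-g_{t-1}(i_t)\,e_{i_t}$ and $f_t\le f_{t-1}$;
- $x_{t+2p}=x_t-d$, $\ g_{t+2p}=g_t$, and $f_{t+p}=f_t-\Omega/2$;
- (2.2) holds with a single matrix $H\succeq I/4$ whose diagonal entries are at most $3/4$.

LEMMA 5.1. *If a drifting orbit exists, then $\liminf_k k\,w_k^{\rm GD}\ge\Omega/(8|d|^2)$.*

*Proof.* Let $M=2\max_t\|g_t\|^2$. Keep the indices $0\le t\le kp$, and add $x_*=x_{2kp}$, $g_*=0$, and $f_*=f_{2kp}+M$. Then $D(*,s)=D(2kp,s)+M\ge M$. Also, $D(t,*)\ge k\Omega/2-M\ge M$ for large $k$. Thus (2.2) holds with the matrix $H$ at every point.

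Apply Lemma 2.2 and return to the original coordinates, in which the interpolant has block constants at most $3L_i/4$. The retained points lie in a ball $\mathcal B$ about $x_*$ of radius $k|d|+O(1)$. Adding $\frac18L_{\min}\operatorname{dist}^2(\cdot,\mathcal B)$ gives a function in $\mathcal F$ that interpolates the same data, so the BCGD method follows the orbit.

The initial level set lies within distance $O(\sqrt k)$ of $\mathcal B$. Hence $R(x_0)\le2k|d|+O(\sqrt k)$, while $f(x_{kp})-f^*=k\Omega/2-M$. ∎

LEMMA 5.2. *There is an absolute constant $c_0>0$ such that, whenever $8000\le r<p$, some drifting orbit has $\Omega/|d|^2\ge c_0\,rT_r$.*

*Proof.* Take $X$, $Y$, and $m\ge2000$ from Lemma 4.2. Number the $2m$ separating blocks $l=1,\dots,2m$ in cyclic order, starting after $X$. Set

$$\vartheta=\frac\pi{2m},\qquad\alpha=\frac1{20},\qquad\beta=\frac1{10},\qquad\omega=(2-\beta)\tan\frac\vartheta2\le\frac2m,\qquad\mu=\frac{\pi\omega}\alpha .$$

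Let $\mu_i=\mu L_i/L(X)$ for $i\in X$ and $\mu_i=\mu L_i/L(Y)$ for $i\in Y$.

*The orbit.* Introduce a phase $\varphi_t$ that increases by $\vartheta$ at each update of a separating block and is unchanged at other updates. Normalize it to be a multiple of $\pi$ during the updates of $X$. It then equals $\pi/2$ modulo $\pi$ during the updates of $Y$. With $\chi_l=(l-\frac12)\vartheta$, define

$$g_t(i)=\begin{cases}\mu_i+\alpha\sin^2\varphi_t,&i\in X,\\ \mu_i+\alpha\cos^2\varphi_t,&i\in Y,\\ -\beta\sin(\chi_l-\varphi_t)-\omega\cos(\chi_l-\varphi_t),&i\text{ is the separating block }l.\end{cases}$$

Let $x_0=0$, and define the other $x_t$ by the step relation. A block $i\in X\cup Y$ always moves by $-\mu_i$. The separating block $l$ is updated when $\varphi_{t-1}=(l-1)\vartheta+n\pi$ for some integer $n$, and it then moves by $2(-1)^n\sin(\vartheta/2)$. Its successive moves cancel. Thus $d(i)=2\mu_i$ on $X\cup Y$, and $d(i)=0$ elsewhere.

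Let $f_0=0$. Let $f_t$ decrease by $\mu_i^2$ at an update of $i\in X\cup Y$, and by $\omega\vartheta$ at every other update. Then $\Omega\ge2\pi\omega$ and

$$|d|^2=4\mu^2\Big(\frac1{L(X)}+\frac1{L(Y)}\Big)\le\frac{40\mu^2}{T_r}.$$

Hence $\Omega/|d|^2\ge\alpha^2T_r/(20\pi\omega)\ge\alpha^2mT_r/(40\pi)$, which is of the required form.

*The interpolation inequalities.* Fix $s$, and put $\zeta_t=\varphi_t-\varphi_s$ and

$$F(\zeta)=\beta(1-\cos\zeta)+\omega(\sin\zeta-\zeta).$$

We have $D(t,s)-D(t-1,s)=f_t-f_{t-1}-\langle g_s,x_t-x_{t-1}\rangle$. By the sum-to-product formulas,

$$D(t,s)-D(t-1,s)=\begin{cases}\alpha\mu_{i_t}\sin^2\zeta_t,&i_t\in X\cup Y,\\ F(\zeta_t)-F(\zeta_{t-1}),&\text{otherwise.}\end{cases}$$

Over $2p$ consecutive steps these increments add up to $2\alpha\mu(\sin^2\varphi_s+\cos^2\varphi_s)-2\pi\omega=0$. Both sides of (2.2) are therefore $2p$-periodic in $t$, and we may assume that $|t-s|\le p$.

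In this range $\zeta=\zeta_t$ satisfies $|\zeta|\le\pi$, and each block is updated at most once between $s$ and $t$. Using $1-\cos\zeta\ge2\zeta^2/\pi^2$ and $|\zeta-\sin\zeta|\le\pi\zeta^2/6$, we get

$$D(t,s)\ge F(\zeta)-2\alpha\mu\zeta^2\ge\Big(\frac{2\beta}{\pi^2}-7\omega\Big)\zeta^2\ge0.013\,\zeta^2 .$$

Let $Q$ be the $3\times p$ matrix whose columns are $(0,0,1)^T$ on $X$, $(0,0,-1)^T$ on $Y$, and $(\cos\chi_l,\sin\chi_l,0)^T$ on the separating blocks. Then $g_t-g_s=Q^T(\xi(\varphi_t)-\xi(\varphi_s))$, where

$$\xi(\varphi)=(\beta\sin\varphi-\omega\cos\varphi,\ -\beta\cos\varphi-\omega\sin\varphi,\ \alpha\sin^2\varphi)^T .$$

Take $H=\frac12Q^TQ+\frac14I$, whose diagonal entries equal $3/4$. Since $QH^{-1}Q^T\preceq2I$, the right side of (2.2) is at most

$$\|\xi(\varphi_t)-\xi(\varphi_s)\|^2\le(\alpha^2+\beta^2+\omega^2)\zeta^2\le0.013\,\zeta^2 .\qquad∎$$

THEOREM 5.3. *There is an absolute constant $c>0$ such that the cyclic BCGD method with stepsizes $1/L_i$ satisfies*

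$$w_k^{\rm GD}\le\frac{60(\Lambda+L_{\max})}{k-1}\quad(k\ge2),\qquad\liminf_{k\to\infty}k\,w_k^{\rm GD}\ge c\,(\Lambda+L_{\max}).$$

*The lower bound holds even if all blocks are scalar.*

*Proof.* Let $a_t^2=2(f(x_{t-1})-f(x_t))$ and $h_t^2=\|\nabla_{i_t}f(x_{t-1})\|^2/L_{i_t}$. The descent lemma gives $h_t^2\le a_t^2$. For $x=x_{t-1}$ and $y=x_t$, the left side in Lemma 2.1 is $h_t^2-a_t^2/2\le a_t^2/2$. Thus (3.2) remains valid, and $\|\nabla_{i_u}f(x_u)\|\le2\sqrt{L_{i_u}}\,a_u$.

For $t$ and $J$ as in the proof of Theorem 4.3, it follows that $\|\nabla_{i_u}f(x_t)\|\le\sqrt{L_{i_u}}(A(t,u)+2a_u)$ for $u\in J$. By Lemma 4.1,

$$\|\nabla f(x_t)\|^2\le\big(4\sqrt\Lambda+2\sqrt{L_{\max}}\big)^2\sum_{u\in J}a_u^2\le40(\Lambda+L_{\max})(B_n-B_{n+1}).$$

Moreover, $B_1\le L_{\rm sum}R^2/2\le(\Lambda+L_{\max})R^2/2$. The upper bound follows from (4.1) as before.

For the lower bound, choose $i$ with $L_i=L_{\max}$. In the scaled coordinates, the linear function $x\mapsto x(i)$ gives a drifting orbit with $H=I/4$, $\Omega=2$, and $|d|^2=4/L_{\max}$. Put $r_1=8000$. By Lemmas 5.1 and 5.2, the lower limit is at least an absolute multiple of

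$$\max\Big\{L_{\max},\ \max_{r\ge r_1}rT_r\Big\}.$$

This suffices, since for $r<r_1$ we have $rT_r\le r_1L_{\rm sum}\le r_1^2L_{\max}+r_1T_{r_1}$. ∎

*Remark* 5.1. Since $\Lambda\le p^2L_{\max}/4$, the ratio $L_{\max}/L_{\min}$ that appears in [2, Corollary 3.7] is not needed. Example 4.1 shows that the order of the blocks can matter by a factor of order $p$ for the BCGD method as well.

## 6. Optimal schedules and comparison to random selection.

We return to alternating minimization and allow blocks to be updated with different frequencies. By Theorem 3.3, the worst case after $N=kP$ block updates is asymptotic to $2P\Gamma^2/N$. Schedules should therefore be compared through $2P\Gamma^2$. Relabel the blocks so that $L_1\ge L_2\ge\dots\ge L_p$, and put

$$S=\sum_{i=2}^pL_i^{1/3}.$$

The difficulty in proving a lower bound is that (3.1) involves every time $t$, including exceptional times near which many important blocks are updated. We enlarge $a$ around such times by a stopping time argument in the manner of John and Nirenberg [7].

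LEMMA 6.1. *Fix a schedule of period $P$ and weights $0<q_i\le1/2$ with sum $1$. There is a positive $P$-periodic sequence $a$ with $\sum_{t=1}^Pa_t^2\le2P$ such that, for every $t$,*

$$\sum_{u\in W_t}q_{i_u}^2\min\{A(u,t),A(t,u^+)\}\ge2^{-10}.$$

*Proof.* Write $q(u)=q_{i_u}$ and $c_n=2^{-n-8}$. Starting from $Z_0=\mathbb Z$, define periodic functions and sets by

$$\Phi_n(s)=\sum_{\substack{u\in Z_n\\1\le u-s+1\le c_n/q(u)}}q(u)\ +\sum_{\substack{u+1\in Z_n\\1\le s-u\le c_n/q(u)}}q(u),\qquad Z_{n+1}=\{s\in Z_n:\Phi_n(s)>2^{-n-4}\}.$$

Summed over $s$, the contribution of a given $u$ to either sum is at most $c_n$. The mean of $\Phi_n$ is thus at most $2c_n$ times the density of $Z_n$. By Markov's inequality, the density of $Z_{n+1}$ is at most one eighth of that of $Z_n$. In particular, $Z_n$ is eventually empty. Put $a_s=2^n$ on $Z_n\setminus Z_{n+1}$. The mean of $a_s^2$ is then at most $\sum_n4^n8^{-n}=2$.

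Fix $t$, and call $u\ne t$ *near* if $A(t,u)<c_0/q(u)$. For a near $u>t$, let $n$ be the largest integer such that $t+1,\dots,u$ all lie in $Z_n$. Then $u-t<c_n/q(u)$. Let $s_n$ be the first integer after $t$ that lies outside $Z_{n+1}$. We have $s_n\le u$, so $s_n\in Z_n\setminus Z_{n+1}$, and $q(u)$ is a term of the first sum in $\Phi_n(s_n)\le2^{-n-4}$. As $s_n$ does not depend on $u$, the near times $u>t$ have total weight at most $\sum_n2^{-n-4}=1/8$.

The same bound holds for near times $u<t$. Here one uses the integers $u+1,\dots,t$, the last integer $s_n\le t$ outside $Z_{n+1}$, and the second sum in $\Phi_n$.

Discard the block $i_t$ and every block that has a near update. The remaining blocks have total weight at least $1/4$, and each of them contributes at least $c_0q_i$ to the sum in the lemma. ∎

THEOREM 6.2 (cube root law). *For alternating minimization, every periodic schedule satisfies $2P\Gamma^2\ge2^{-20}S^3$, and some periodic schedule satisfies $2P\Gamma^2\le32S^3$.*

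*Proof.* For the lower bound, put $q_i=\min\{L_i,L_2\}^{1/3}/(S+L_2^{1/3})$. These weights sum to $1$ and are at most $1/2$. The sequence $v_u=\sqrt{q_{i_u}}$ is feasible in (3.1), and $v_u\sqrt{L_{i_u}}\ge S^{3/2}q_{i_u}^2$. Dividing the sequence of Lemma 6.1 by $\sqrt{2P}$ gives $\Gamma\ge2^{-10}S^{3/2}/\sqrt{2P}$.

For the upper bound, let $r_i$, $i\ge2$, be the power of two in $[S/L_i^{1/3},\,2S/L_i^{1/3})$. Then $\sum_{i\ge2}1/r_i\le1$. As in pinwheel scheduling [5], we can choose disjoint residue classes modulo the $r_i$, greedily in increasing order of $r_i$. Set $j_n=i$ on the class of block $i$, and $j_n=2$ on any remaining integers. The schedule

$$i_{2n}=1,\qquad i_{2n-1}=j_n$$

has period $P=2\max_ir_i$.

Let $(a,v)$ be feasible, and let $\bar a\le P^{-1/2}$ be the mean of $a$. The function $t\mapsto A(0,t)-t\bar a$ is periodic on $t\ge0$. Let $t$ maximize it over the even integers. Then $A(t,t+2r)\le2r\bar a$ for every $r\ge0$. Block $1$ contributes nothing to $G_t$, and each block $i\ge2$ is updated within $2r_i$ steps after $t$. By the Cauchy–Schwarz inequality,

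$$G_t(a,v)^2\le\sum_{i\ge2}L_i(2r_i\bar a)^2\le\frac{16S^3}P.\qquad∎$$

*Remark* 6.1. Nesterov's randomized method, which samples block $i$ with probability proportional to $L_i$, has expected error at most $2L_{\rm sum}R^2(x_0)/(N+4)$ after $N$ updates [10]. For periodic alternating minimization, the sum of the constants is replaced by $S^3$, and this order is attained with frequencies roughly proportional to $L_i^{1/3}$ for $i\ge2$. With equal constants, the resulting gap of order $p^2$ holds for every periodic schedule, including symmetric sweeps. With $L_i=i^{-4}$, on the other hand, $S$ is bounded as $p$ grows, while by Theorem 4.3 every cyclic order has a constant per update of order at least $p$.

## 7. Concluding remarks.

We determined the exact asymptotic worst-case constant of alternating minimization for arbitrary block Lipschitz constants and periodic schedules. For the cyclic order, the quantity $\min\{L_1,L_2\}$ of [2] becomes $\Lambda$, and gradient steps cost an additional $L_{\max}$, both up to absolute factors.

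The lower bounds concern the limit $k\to\infty$ with the constants and the schedule fixed. The hard functions depend on $k$, and for alternating minimization their dimension grows with $k$. We have not tried to optimize the absolute factors in sections 4–6. The exact constant of alternating minimization in fixed dimension, the exact constant of the BCGD method for unequal $L_i$, and the optimal schedules for the BCGD method are not settled here.
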